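# STABILITY OF THE NEAREST-NEIGHBOR ELEVATOR POLICY IS UNDECIDABLE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A single elevator of unit capacity serves independent, identically distributed requests and, when empty, heads for the nearest waiting one. For every discount factor below one, the cost of this policy can be approximated with guaranteed error from finitely many states. We show that no algorithm can tell whether the policy keeps up with the traffic in the long run. This holds in one fixed building, on a line segment of traffic matrices with load below one, and under the promise that either the average waiting time is finite or the backlog tends to infinity almost surely. The proof makes the elevator simulate a counter machine, although it makes mistakes at a positive rate.

*Key words and phrases.* Elevator Control, Nearest-Neighbor Policy, Markov Decision Problem, Stability, Undecidability.

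## 1. INTRODUCTION

The nearest-neighbor policy NN is one of the simplest ways to run a cargo elevator. Heinz, Rambau, and Tuchscherer [HRT] use it as the main test case for their local approximation method, which bounds the discounted cost of a policy without enumerating the state space. With discount factor 0.8, they prove for a sample building that NN beats several competitors on average waiting time but is not optimal. They name long-term effects as the limitation of their method and ask for further research on them.

The most basic long-term effect is that a policy may fall behind for good. We therefore ask whether any method can determine, from the traffic data, whether NN does so. One would expect a positive answer, since there is only one server, the policy has no parameters, and the arrivals have no memory. We prove that the answer is negative.

### 1.1. Related Work

If customers are served where they wait, greedy servers tend to have simple stability criteria. Load below one is the criterion for the exhaustive polling systems of Foss and Last [FL96] and for the greedy server on the circle [RS17]. For requests with an origin and a destination, Treleaven et al. [TPF12] determine in a Euclidean model when some policy is stable. They simulate NN and remark that no proof of its stability up to that limit is available.

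The closest results to ours are undecidability theorems. Gamarnik [Gam02] treats random walks in an orthant and queues under generalized priority policies. Gamarnik and Katz treat multiclass networks with buffer priorities [GK09] and the Skorokhod problem [GK10], both from a given initial state. In these reductions the dynamics are deterministic, and the transition rule, priority order, or reflection matrix is part of the input. Baeumer and Kresin [BK26] recently handled Poisson fluctuations and arbitrary initial states for Hawkes processes with a freely chosen signed interaction matrix. In our model nothing can influence the arrivals, and the control rule cannot be chosen.

We borrow three ideas. Simulating machines by piecewise linear maps is classical [SS95, BBK⁺01]. A cyclic sequence of phases serves as a clock in [GK10]. Storing a signed number as the difference of two nonnegative ones, so that results do not depend on rates, is a technique from chemical reaction networks [CDS14].

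### 1.2. Our contribution

We show that stability is undecidable for a standard policy, fixed in advance, with one server and random arrivals. The building and the arrival rate at every floor are fixed too. Only the destination probabilities at two floors vary.

The construction has three layers.

- Small groups of floors make NN execute any finite program repeatedly. A small positive fraction of the executions goes wrong.
- The program moves numbers around a ring of queues. Each number is the difference of two queue lengths. The program can only address the two queues symmetrically, so its mistakes introduce no bias. One lap around the ring is one step of a counter machine.
- While the machine runs, the elevator makes a needless detour after each execution. Once the machine halts, it skips a fixed fraction of the detours. The load is tuned so that this difference decides stability.

A distant busy floor restarts the simulation again and again, so the initial state is irrelevant.

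### 1.3. Outline of the Paper

Section 2 states the problem and the results. Section 3 shows how to program NN, and Section 4 gives the program. Section 5 analyzes the resulting Markov chain.

## 2. FORMAL PROBLEM STATEMENT

We use the model of [HRT, Section 5.1] with one elevator and unbounded waiting queues. A *building* is a finite interval of integers, its floors. A *traffic matrix* $\lambda$ has entries $\lambda_{fg}\ge0$ with $\lambda_{ff}=0$ and sum less than one. In each time slot, independently, at most one request arrives. It has origin $f$ and destination $g$ with probability $\lambda_{fg}$.

The elevator carries at most one request and takes it straight to its destination. Moving by one floor, loading, and dropping take one slot each. The requests at a floor are served in order of arrival.

Under NN, an empty elevator loads a request if one is waiting at its floor. Otherwise it moves one floor toward the nearest nonempty floor, preferring the lower one in a tie, and it waits if there is none. Arrivals can only reduce the distance to the nearest nonempty floor. Hence:

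(N) An empty elevator at distance $\delta$ from a waiting request starts loading within $\delta$ slots.

Since NN ignores destinations until it loads, we may draw them at loading time. The queue lengths and the position and load of the elevator then form a Markov chain.

We call NN *stable* if from every state this chain almost surely enters one and the same positive recurrent class, and the stationary mean number of waiting requests is finite. By Little's law, the average waiting time is then finite. We call NN *unstable* if from every state the number of waiting requests tends to infinity almost surely.

The *load* is
$$\rho=\sum_{f,g}\lambda_{fg}\,(2+2|f-g|),$$
which charges each request a full round trip. If $\rho<1$, the traffic is easy to handle: sweep the building repeatedly, serving by round trips the requests present at the start of each sweep. The expected length of a sweep is at most $\rho$ times the previous length plus a constant.

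**Problem 2.1.** Given a rational traffic matrix with $\rho<1$, decide whether NN is stable.

A *two-counter machine* $\mathcal M$ has states $1,\dots,r$ and counters $c_1,c_2\in\mathbb N_0$. Its state and the two zero tests determine the next state and increments $e_1,e_2\in\{-1,0,1\}$. A zero counter is never decremented. On input $m$ the machine starts in configuration $(s,c_1,c_2)=(1,m,0)$. It *halts* if it reaches state $r$, where it then idles. There is a fixed machine whose set of halting inputs is undecidable [Min67].

**Theorem 2.2.** *For every two-counter machine $\mathcal M$ there are a building and rational traffic matrices $\lambda^0,\lambda^1$, with equal row sums and load less than one, such that the following holds for all $m\in\mathbb N_0$. Under the traffic*
$$(1-2^{-m})\lambda^0+2^{-m}\lambda^1,$$
*NN is stable if $\mathcal M$ halts on input $m$, and unstable otherwise.*

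To relate this to discounting, let $w_{\max}(t)$ be the largest waiting time observed up to slot $t$. The maximum waiting time objective of [HRT], from an initial state $i_0$, is
$$v^\alpha_{i_0}(\mathsf{NN})=\sum_{t\ge0}\alpha^t\,\mathbb E[w_{\max}(t+1)-w_{\max}(t)].$$
For every rational $\alpha<1$ it can be computed to any precision [HRT, Theorems 3.17 and 4.3].

**Corollary 2.3.** *There is a fixed building in which Problem 2.1 is undecidable. In this building, for any fixed $i_0$, it is also undecidable whether $(1-\alpha)\,v^\alpha_{i_0}(\mathsf{NN})\to0$ as $\alpha\to1$.*

From now on $\mathcal M$ is fixed. We use integers $P,a,J,L$, each sufficiently large in terms of $\mathcal M$ and the preceding ones, with $P$ even and $a$ divisible by 100. None of them depends on $m$. The symbols $c_P,c_a,c_J$ denote positive constants that may change from line to line. They depend only on $\mathcal M$ and the parameters up to the subscript.

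## 3. PROGRAMMING THE NEAREST-NEIGHBOR POLICY

### 3.1. Gadgets

A gadget is entered by dropping a request at one of its entrances. We say that a floor *leads to* the destinations of its requests, which may be random. Gadgets are centered ten floors apart.

- A *link* is a floor that we assume never to be empty. This is justified in Section 5.1.
- A *cell* is a floor $f$, with a link at $f+1$. A *visit* is a drop at $f$. If $f$ is nonempty, the elevator takes one of its requests, and we speak of a *hit*. Otherwise it takes the link, and we speak of a *miss*.
- A *flag* is a floor $f$ that leads to $f-1$. Its left and right entrances are $f-1$ and $f+1$. Its left and right exits are links at $f-3$ and $f+3$.

If a flag is entered from the right and found empty, the elevator leaves on the right. In all other cases it empties the flag and leaves on the left.

A *network* is a finite set of cells in which each hit and each miss leads, with prescribed probabilities, to another cell or to one of finitely many *outcomes*. A *call* starts at a link that leads to cells or outcomes, and it ends when an outcome is reached. A *program* is a finite rooted tree. Its inner nodes are calls, with one child per outcome. Its leaves are labeled *direct* or *detour*.

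**Lemma 3.1.** *For every program there are a number $K$ and an arrangement of links and flags, with one entrance and two exits named direct and detour, such that every pass has the following properties.*

*(i) If all flags are nonempty on entry and none receives a request during the pass, the elevator executes the program. It leaves through the exit named by the leaf, and all flags are then empty.*

*(ii) In any case, cells are visited only within calls that occur in the program. If the flags receive $Z$ requests during the pass, at most $K+Z$ calls are made, and $O(K+Z)$ gadgets are traversed outside calls.*

*Proof.* A *sequencer* is a row of flags in which each right exit leads to the right entrance of the next flag. Under the assumptions of (i), the $j$-th time the row is entered, it is left through the left exit of its $j$-th flag. One sequencer, the *dispatcher*, starts instructions $1,\dots,K$ in turn. Instructions lead back to the dispatcher, whose last right exit is the exit *direct*.

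A *variable* has one flag for each instruction that tests it, in the order of these instructions. The left exit of each flag leads to the left entrance of the preceding one, and that of the first flag leads to the dispatcher. The variable is *set* by entering its last flag from the left, which empties all its flags. (Setting a variable that is never tested just leads to the dispatcher.)

An instruction tests the variable by entering its own flag from the right. If the variable is set, the elevator leaves on the right and the instruction continues. Otherwise the flag is still nonempty. The elevator then returns to the dispatcher, having emptied only flags that no later instruction tests.

Each outcome $o$ leads to a sequencer whose length is the depth of the tree. Its $j$-th left exit sets a variable $(o,j)$, and its last right exit leads to the dispatcher. Each tree node is also a variable, and the entrance sets the root. Let $n_o(v)$ count the outcomes $o$ on the path to node $v$. Going through the nodes with parents before children, we list these instructions.

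- For an inner node $v$: "if $v$ is set, make its call", followed for every $o$ by "if $v$ and $(o,n_o(v)+1)$ are set, set the $o$-child of $v$".
- For a leaf $v$ labeled detour: "if $v$ is set, set the variable DETOUR".

Next, for every flag outside the dispatcher and DETOUR, we add an instruction that enters it from the left. The last instruction is "if DETOUR is set, take the exit *detour*". Induction along the executed branch gives (i).

For (ii), starting an instruction empties its dispatcher flag. So each instruction starts at most once more than the number of arrivals at that flag. Between two starts there are boundedly many gadgets and at most one call. □

### 3.2. The Building

The network and program of Section 4 occupy the *machine room*, the floors $0,\dots,D-1$, where $D\le c_a$. Floor 0 is a link to the entrance. The exit *direct* leads to floor $D$, and the exit *detour* leads to floor $D+4$. Floors 0 and $D$ are ten floors away from the nearest gadget center.

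Put $H=2^{J+1}$, and let $\gamma\in(0,1)$ be the rational constant of Lemma 5.5, which depends only on $\mathcal M$ and $P$. Table 1 lists all floors with arrivals.

TABLE 1. The traffic in the building with floors $-L,\dots,V+1$.

| floors | arrival probability per floor | destination |
|---|---|---|
| cells | $a/(2L)$ | see Table 2 |
| flags and links | $J/L$ | see Section 3.1 |
| *shuttle floor* $D$ | $2/(5L)$ | $-L$ |
| *detour floors* $D+2^{j+1}$, $1\le j\le J$ | $J/L$ | one floor up |
| *top floor* $V=D+4H$ | $p=\frac1{20}-(1-\frac\gamma2)\frac{H}{5L}$ | one floor up |

Since $H$ is exponential in $J$, the load satisfies
$$\rho\le4p+\tfrac45+c_aJ^2/L<1 .$$

A *round* starts with a loading at the shuttle floor. Its *ride* goes to floor $-L$ and back, empty, to floor 0. This takes $2L+D+2$ slots. Its *active part* is the pass through the machine room together with the detour, if any.

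A request is *late* if it arrives at a cell, flag, or detour floor during an active part. A round is *faulty* if it has a late request, or if some flag or detour floor receives no request during the ride.

In a round that is not faulty, Lemma 3.1(i) applies. If such a round has a detour, all detour floors are emptied in increasing order, because the next one is always nearer than $D$. The empty travel from each detour floor to the next, and finally back to $D$, takes $2H-J-2$ slots.

## 4. A PROGRAM THAT SIMULATES A COUNTER MACHINE

### 4.1. Encoding

A vector $z=(u,y_1,y_2,v)$ with $u>0$ *codes* the configuration $(s,c_1,c_2)$ if
$$|v-su|\le u/20\qquad\text{and}\qquad|2^{c_i}y_i-u|\le u/20\quad(i=1,2).$$
We write $z^+$ for the componentwise positive part.

**Lemma 4.1.** *There is a composition $F$ of finitely many maps $z\mapsto(Bz)^+$, with rational matrices $B$, that has the following property. If $z$ codes a configuration whose successor has state $s'$ and increments $e_1,e_2$, then*
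$$F(z)=(u,\,2^{-e_1}y_1,\,2^{-e_2}y_2,\,s'u).$$

*Proof.* A case $\beta$ consists of a state $s$ and results of both zero tests. Let $A_\beta z$ be the displayed vector for this case. Let $\Delta_\beta(z)$ be the sum of $(|v-su|-u/4)^+$ and one term per counter. That term is $(3u/4-y_i)^+$ if $\beta$ says $c_i=0$, and $(y_i-3u/4)^+$ otherwise.

On a code, $\Delta_\beta=0$ for the true case, and $\Delta_\beta\ge u/5$ for all other cases. The entries of $A_\beta z$ lie in $[0,3ru]$. So we may take
$$F(z)=\sum_\beta\big(A_\beta z-15r\,\Delta_\beta(z)\,\mathbf 1\big)^+ .$$
On positive vectors this is a composition of the required form, since $|t|=t^++(-t)^+$ and nonnegative values can be copied through a layer. □

### 4.2. The Network

A *lane* is a pair of cells with signs $+$ and $-$. Its *difference* is the content of the plus cell minus that of the minus cell. The *ring* consists of *banks* $1,\dots,P$, numbered cyclically, with $d$ lanes each. We write $(k,i,s)$ for the cell of sign $s$ in lane $i$ of bank $k$.

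One further lane, the *seed*, forms bank 0. The words odd and even refer only to banks of the ring. The successor $k'$ of bank $k$ is $k+1$ in the ring, and $0'=2$.

Each odd bank $k$ has a $d\times d$ matrix $B_k$.

- $B_1$ reads $z$ from lanes 1–4. It copies $z$ to lanes 1–4, puts $v-(r-\frac12)u$ in lane 9, and puts zero elsewhere.
- $B_3$ adds lanes 5–8 to lanes 1–4 and puts zero elsewhere.
- The following matrices are the layers of $F$, padded with zeros. This determines $d$.

We scale each of these matrices by a positive rational so that its entries have absolute value at most $1/d$. All remaining $B_k$ are the identity.

On codes, the maps $z\mapsto1.62\,(B_kz)^+$ compose to $gF$, where $g=\kappa\cdot1.62^{P/2}$ and $\kappa>0$ does not depend on $P$. As $P$ is large,
$$g\ge2\cdot1.2^P\qquad\text{and}\qquad g^{0.4}\ge4.\tag{1}$$

For a scaled matrix, put $R_k(i,s;j,t)=(1-st\,d\,(B_k)_{ji})/(2d)$. For the identity, let $R_k(i,s;j,t)$ be 1 if $(j,t)=(i,-s)$ and 0 otherwise. In both cases $R_k$ is doubly stochastic. Finally, let
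$$z^0=(1,2^{-m},1,1),\qquad w=(z^0,-z^0,0,\dots,0)\in\mathbb R^d .$$

Table 2 gives the transitions. With the remaining probability, the call ends. After a hit its outcome carries no information. After a miss its outcome is the name of the cell, and we say that the cell *reports*.

TABLE 2. Transitions between cells.

| event | next cell | probability |
|---|---|---|
| hit at $(k,i,s)$, $k$ odd | $(k+1,j,t)$ | $0.9\,R_k(i,s;j,t)$ |
| hit at $(k,i,s)$, $k$ even | $(k+1,i,-s)$ | $0.9$ |
| miss at $(k,i,s)$, $k$ even | $(k+1,i,s)$ | $0.9$ |
| hit at the seed cell of sign $s$ | $(2,j,t)$ | $(1-st\,w_j)/(2dP)$ |

The input $m$ enters only through $w$. Replacing $2^{-m}$ by 0 and by 1 defines the matrices $\lambda^0$ and $\lambda^1$ of Theorem 2.2.

### 4.3. Algorithm

To *pump* a lane by $\beta$ is to make $2\beta a$ calls, each of which enters one of its two cells with equal probability. To pump a bank is to pump all its lanes. A pumped bank is *busy* if one of its cells has not reported, in the current pass, by the end of the pumping.

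**Algorithm 1** The program

1. Pump the seed by 1.5. If it is busy, make it the *source* and go to Step 3.
2. Draw a bank of the ring uniformly and pump it by 2. Continue in cyclic order, pumping odd banks by 0.155 and even banks by 0.15. Stop at the first busy bank and make it the source. If none of the $P$ banks is busy, go to Step 5.
3. The successor of the source is the *target*. Pump by 2 every bank not yet pumped, except the target.
4. Unless the target was pumped in Step 2, pump by 2 each of its lanes that is not *open*.
5. Toss a fair coin. Exit *direct* if it shows heads and the *signal* is on. Otherwise exit *detour*.

Lane $i$ of the target is open if, after Step 3, the source $k$ is the only busy bank and one of the following holds:

- $k$ is odd;
- $k$ is even and $(k,i,-)$ has reported;
- $k=0$ and at least one seed cell has reported.

The signal is on if bank 2 is the source, $(2,9,-)$ has reported, and $(2,9,+)$ has not. The random choices in Steps 2 and 5 are calls that lead directly to outcomes.

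### 4.4. The Effect of One Round

A round is *regular* if it is not faulty and two further conditions hold. First, each cell receives $a\pm a^{2/3}$ requests. Second, at every moment, each random transition of the pumping calls has been taken a number of times within $a^{2/3}$ of its probability times its number of opportunities. This includes the choice of sign in each lane and the transitions that end a call.

Put $\phi_k=1.1$ for odd $k$, $\phi_k=1.05$ for even $k$, and $\phi_0=1.5$.

**Lemma 4.2.** *Every regular round has the following properties.*

*(i) No cell is visited more than $50a$ times.*

*(ii) A pumped cell that starts the round with content $Q$ ends it with at most $(Q-a/25)^+$. If $Q=0$, it has reported by the end of its pumping.*

*(iii) Suppose that some cell of bank $k$ starts with more than $50a$ requests, and all cells outside banks $k,k'$ start empty. If $k\ne0$, suppose also that the bank drawn is not $k-1$, $k$, or $k+1$. Then $k$ is the source and the only busy bank after Step 3. Up to errors of $a/1000$:*

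- *each source cell gets $\phi_ka$ visits;*
- *each cell of an open lane gets at most $0.99a$ visits;*
- *each open lane gets at least $1.8a$ visits in total, and at least $1.89a$ if $k$ is even.*

*Proof.* We suppress errors $o(a)$.

(i) Let $b$ be the largest number of visits to a lane. A lane gets at most $4a$ visits from pumping, $0.9b$ from the preceding bank, and $3a/P$ from the seed. Thus $b\le40a+30a/P$.

(ii) We claim that a pumped cell has had at least $1.05a$ visits by the end of its pumping. This is clear for the amounts 1.5 and 2. In Step 2 it follows by induction. Each cell of the preceding bank held at least $a$ requests and has therefore had at least $a$ hits. This contributes $0.9a$ visits per cell, and pumping adds at least $0.15a$. Both assertions follow, since a miss causes a report with probability at least $0.1$.

(iii) The first assertion follows from (i) and (ii). The seed sends only $O(a/P)$ visits to the ring, which we absorb in the error. An odd bank that starts empty and is pumped has $a$ hits per cell, however often it is visited. It therefore sends $0.9a$ visits to each cell of its successor. This settles $k=0$.

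For even $k$, each source cell gets $0.9a+0.15a$ visits. For odd $k$, the same count applies to bank $k-1$, which has $a$ hits and $0.05a$ misses per cell. Each source cell then gets $0.945a+0.155a$ visits.

A source cell has between $a$ and $\phi_ka$ hits. For odd $k$, a cell of an open lane therefore gets between $0.9a$ and $0.99a$ visits. For even $k$, it gets at most $0.9(1.05+0.05)a$, and its lane gets $0.9\cdot2.1a$. □

## 5. LONG-RUN ANALYSIS

### 5.1. Epochs and Rounds

The *lower floors* are those of Table 1 other than $V$. An *epoch* starts whenever the elevator loads at $V$ and its previous loading was at a lower floor. Let $N$ be the content of $V$ at that time, $S$ the length of the epoch, and $N'$ the content of $V$ when the next epoch starts.

Since $H>D$, the elevator can rise above floor $D+H+1$ only when all lower floors are empty. By (N), they hold boundedly many requests when an epoch starts. Similarly, $V$ holds boundedly many requests at the first loading at a lower floor.

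We study one epoch for large $N$ and put $\ell=\log N$. Constants in $O(\cdot)$ may depend on all parameters and on $m$, but not on $N$. An event is *likely* if it has probability $1-O(N^{-1/10})$, uniformly in the starting state. Bernstein's inequality for martingales and a union bound give the following.

(C) Consider an adapted sequence with uniformly exponential conditional tails. It is likely that the sum of any $n$ consecutive terms among the first $N^2$ differs from the sum of their conditional means by $O(\sqrt{n\ell}+\ell)$. For each fixed $\delta>0$ this is at most $\delta n+O(\ell)$.

We apply (C) to finitely many sequences and work on the event that all these estimates hold.

Let $W$ be the time until the first loading at a lower floor. A request at $V$ takes four slots. Once $V$ is empty, each attempt to leave succeeds with probability bounded below, so the remaining time has an exponential tail independent of $N$. Hence it is likely that
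$$(1-4p)W=4N+o(N).\tag{2}$$

From time $W$ on, we first pretend for $3W/L$ rounds that the links and the shuttle floor never run empty. The initial descent through the detour floors counts as a faulty round. The *size* of a round is one plus its number of arrivals and visits at cells. A *window* is a sequence of consecutive rounds.

**Lemma 5.1.** *The following is likely.*

*(i) After a warm-up of at most $c_JW/L^2$ rounds, each cell holds $(1\pm0.01)\,aW/(2L)$ requests.*

*(ii) In every window of $n$ rounds after the warm-up, the irregular rounds have total size at most $n/a^2+O(\ell)$. The window lasts $O(n+\ell)$ slots.*

*(iii) For $n\ge W/L$, the first $n$ rounds use each link at most $c_an$ times. They last $(2L+2Hf)\,n\pm c_aJ^2n$ slots, where $f$ is the fraction of them with a detour.*

*Proof.* Consider a window of $n$ rounds, the last possibly incomplete, with $T$ active slots and $Z$ late requests. Let the flags and detour floors hold $\Phi$ requests at its start.

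By Lemma 3.1(ii) there are at most $Kn+Z$ calls. Each visit ends its call with probability at least $0.1$, so there are at most $11(Kn+Z)+O(\ell)$ visits. The flags and detour floors receive at most $c_aJ^2n+Z+O(\ell)$ requests, each of which costs four slots. Detour floors are emptied at most $Jn+Z$ times, and each time an empty move of at most $H+1$ slots follows. Hence
$$T\le4\Phi+c_J(n+Z)+O(\ell).$$
By (C), $Z\le c_JT/L+O(\ell)$. As $L$ is large,
$$Z\le c_J(\Phi+n)/L+O(\ell).\tag{3}$$
A given flag or detour floor receives nothing during a ride with probability at most $e^{-2J}$. So the number of faulty rounds is at most
$$e^{-J}n+c_J\Phi/L+O(\ell).\tag{4}$$

A round that is not faulty and whose coin shows tails leaves all flags and detour floors empty. By (4), and by (C) for the coin tosses, such a round occurs within $c_J\Phi/L+O(\ell)$ rounds. The first one ends the warm-up. Initially $\Phi\le c_aJ^2W/L$. So the warm-up contains at most $c_JW/L^2$ rounds, arrivals at cells, and visits. This proves (i). Afterwards such rounds recur within $O(\ell)$ rounds, so $\Phi=O(\ell)$ at the start of every round.

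(ii) The bound on the duration follows from the bound on $T$. A round that is not faulty makes at most $c_Pa$ calls. By the Chernoff and Azuma inequalities, a round is irregular without being faulty with conditional probability at most $c_Pe^{-a^{1/3}/c_P}$. By Cauchy–Schwarz and (C), such rounds have total size at most $n/(2a^2)+O(\ell)$.

For the faulty rounds, let $\xi$ be the part of a round's size made up of the initial one, the arrivals during the ride, and the first $K$ calls. Its conditional second moment is at most $c_a$. Using $\xi\le J+(\xi-J)^+$, (4), and (C), its sum over the faulty rounds is at most $(Je^{-J}+c_a/J)\,n+O(\ell)$. Late requests and further calls add at most $12Z+O(\ell)$. For large $J$ and $L$ the total is at most $n/(2a^2)+O(\ell)$.

(iii) Here $\Phi\le c_aJ^2n$, so (3) gives $Z\le c_Jn/L$. The counts above bound the use of links by $c_an$. They also bound by $c_aJ^2n$ all active time other than the empty moves that follow the emptying of a detour floor. These moves take $2H-J-2$ slots in a detour that is not faulty. By (3) and (4), the faulty rounds change the total by at most $n$, because $HJe^{-J}\to0$ as $J\to\infty$. □

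The *run* is the period from time $W$ until the shuttle floor is first empty. Let it have $n^*$ rounds. Each round uses one shuttle request, and such requests arrive at rate $2/(5L)$. The length of the rides and Lemma 5.1(iii) thus give
$$n^*=(2\pm0.01)\,W/L.\tag{5}$$
Each link holds $JW/L-o(N)>c_an^*$ requests at time $W$. So no link runs empty during the run, and the pretended process is the real one until the run ends.

### 5.2. Phases

A set of rounds has *density* $\delta$ if every window of $n$ rounds contains at most $\delta n+O(\ell)$ of them.

**Lemma 5.2.** *Suppose that, in a window after the warm-up, a cell starts with content $Q$ and is pumped in all regular rounds outside a set of density $\delta\le1/100$. Then its content stays below $Q+O(\ell)$. It is nonempty at the start of at most*
$$Q+(2/a^2+3a\delta)\,n+O(\ell)$$
*of the first $n$ rounds.*

*Proof.* In any $n$ consecutive rounds, the irregular and the excepted rounds add at most $(1/a^2+2a\delta)n+O(\ell)$ requests. Each other round empties the cell or lowers its content by $a/25$. Applying this since the cell was last empty gives the first claim. Each of those other rounds that starts with the cell nonempty lowers its content by at least one. This gives the second claim. □

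The simulation starts from a random fluctuation in the seed. Since this fluctuation is much smaller than $N$, the run has room for unboundedly many machine steps as $N$ grows.

**Lemma 5.3.** *It is likely that the first miss at the seed occurs in a round $\sigma\le1.1\,W/L$, and that at the start of this round the following holds. All cells of the ring hold $O(\ell)$ requests, and the difference $x_0$ of the seed satisfies $N^{0.39}\le|x_0|\le N^{0.51}$.*

*Proof.* In a regular round before $\sigma$, the seed is the source and no lane is open. Up to errors $o(a)$, a seed cell loses $a/2$ requests, and a cell of the ring loses at least $a$ or is emptied. By Lemma 5.1, $\sigma=(1\pm0.05)W/L$, and the cells of the ring hold $O(\ell)$ requests from round $0.6\,W/L$ until round $\sigma$.

Until the first miss, the difference of the seed is a martingale, so it is $O(\sqrt{N\ell})$. For the lower bound, let $\sigma'$ be the first round at whose start the seed holds at most $N^{0.55}$ requests in total. Then $0\le\sigma-\sigma'=O(N^{0.55})$, and the difference changes by $O(N^{0.3})$ in between.

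Now modify the process by treating both seed cells as nonempty from slot $N$ on, allowing negative contents. It is likely that this changes nothing before the first miss. During the first $N$ slots the elevator serves $V$, and the seed likely receives $\Theta(N)$ requests. In the modified process, the signs of the cells at which these arrive are independent of everything else, including $\sigma'$. Conditionally on everything else, the difference at $\sigma'$ is a shifted simple random walk with $\Theta(N)$ steps. It lies in $[-N^{0.4},N^{0.4}]$ with probability $O(N^{-0.1})$. □

*Phase* 0 starts with round $\sigma$. Phase $k$ ends at the first boundary between rounds, possibly at once, at which all cells of bank $k$ hold at most $50a$ requests. Then phase $k'$ starts. During phase $k$, the cells outside banks $k$ and $k'$ are *idle*.

**Lemma 5.4.** *Consider a phase $k$ of $\tau$ rounds that ends $t$ rounds after $\sigma$, and put $E=\sqrt{t\ell}+\ell$. Let $x$ and $\mu$ be the vector of differences and the largest content of bank $k$ at its start. Let $x'$ and $\mu'$ be those of bank $k'$ at its end. Then*
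$$x'=O(E)+\begin{cases}0.9\,B_kx,&k\text{ odd},\\ 1.8\,x^+,&k\text{ even},\\ x\,w/(dP),&k=0,\end{cases}\tag{6}$$
*and*
$$\tau\le21\mu/a+O(\ell),\qquad\mu'\le1.2\,\mu+\|x'\|_\infty+O(\ell).\tag{7}$$

*Proof.* *Step 1: idle cells.* An idle cell is pumped in every regular round. Otherwise it would lie in an open lane, so bank $k$ would be neither source nor target. But then bank $k$ is pumped, it is busy by Lemma 4.2(i), and no lane is open.

A cell becomes idle either at $\sigma$, with $O(\ell)$ requests, or later, with at most $50a$. By Lemma 5.2, idle cells hold $O(\ell)$ requests, uniformly over all phases. The rounds that start with a nonempty idle cell have density $c_P/a^2$. In every other regular round only banks $k$ and $k'$ can be busy, so bank $k$ is pumped.

Call a round *typical* if it is regular and satisfies the assumptions of Lemma 4.2(iii). The other rounds of the phase have density $4/P$.

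*Step 2: duration.* In a typical round, a cell of bank $k$ is emptied or loses at least $(\phi_k-1.001)a-o(a)$ requests. In any other regular round it gains at most $2a$. So after $\mu/((\phi_k-1.002)a)$ rounds all cells of the bank hold $O(\ell)$ requests. If the phase continues, Lemma 5.2 shows that they are simultaneously empty within $O(\ell)$ further rounds. Therefore
$$\tau\le\frac{\mu}{(\phi_k-1.002)\,a}+O(\ell).\tag{8}$$

*Step 3: the receiving lanes.* Fix a lane $i$ of bank $k'$. We define its *release time* and, unless $k$ is odd, its *guard*.

- For odd $k$, it is released at the start of the phase.
- For $k=0$, it is released at the start of the phase. Its guard is the seed cell missed first.
- For even $k$, its guard is $(k,i,-)$. It is released at the start of the first round of the phase in which the guard is missed. If there is no such round, it is released at the end of the phase.

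Before its release, the lane is pumped in every regular round and holds $O(\ell)$ requests. At the release the guard holds $O(\ell)$ requests, since every round has size $O(\ell)$. By Step 1 and Lemma 5.2, the later rounds of the phase that start with a nonempty guard have density $c_P/a$.

Hence, outside a set of density $5/P$, every round after the release is typical, starts with the guard (if any) empty, and has the lane open. In these rounds, arrivals exceed visits by at least $0.008a$ at both cells of the lane. The first $n$ rounds after the release thus have an excess of at least $0.007an-O(\ell)$. It follows that the lane has only $O(\ell)$ misses after its release.

By Lemma 4.2(iii), the lane ends the phase with total content at most $0.114a\tau+O(\ell)$ for even $k$, and at most $0.204a\tau+O(\ell)$ otherwise. Its fuller cell holds half the sum of this total and the absolute difference. With (8), this proves (7).

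*Step 4: differences.* Fix a time interval within the phase. For each bank $b$, let $I_b$, $X_b$, $Y_b$ be the vectors that count visits, hits, and misses by lane, each event weighted with the sign of its cell. Let $\Delta_b$ be the change of its differences.

Both cells of a lane have the same arrival rate, and every call enters them with equal probability. By Lemma 3.1(ii), this remains true in faulty rounds. Hence (C) and Table 2 give, up to errors $O(E)$,
$$X_b=-\Delta_b,\qquad I_b=X_b+Y_b,\qquad I_{b+1}=\begin{cases}-0.9\,B_bX_b,&b\text{ odd},\\ 0.9\,(Y_b-X_b),&b\text{ even},\end{cases}\tag{9}$$
where $I_2$ has the further term $-X_0\,w/(dP)$. All equations in the rest of the proof hold up to $O(E)$.

Idle banks have $X_b=0$. By Step 3, a lane of bank $k'$ has difference zero at its release and satisfies $\Delta=-I$ afterwards. Bank $k$ ends the phase with differences zero. For odd $k$ and for $k=0$, applying (9) to the whole phase gives $X_k=x$ and hence (6).

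Let $k$ be even, and consider lane $i$. The banks that feed bank $k$ are idle, so $I_k=0$ and $Y_k=-X_k=\Delta_k$ on every interval. Let $x^*$ be the difference of lane $i$ of bank $k$ at the release. From then on $I_{k+1,i}=1.8\,\Delta_{k,i}=-1.8\,x^*$, so $x'_i=1.8\,x^*$.

It remains to show that $x^*=x_i^+$. The guard is nearly empty at the release, so $x^*\ge-O(\ell)$. Before the release, only the plus cell can be missed. If it is never missed, then $x^*=x_i$, and the claim follows. Otherwise the difference is nonpositive at its first and at its last miss before the release. It changes by only $O(E)$ before the first miss and between the last miss and the release. Then $x_i^+$ and $x^*$ are both $O(E)$. □

The bound on $\tau$, the density and miss estimates, and the formula for $x^*$ also apply to a phase cut off by the end of the run.

### 5.3. The Frequency of Detours

**Lemma 5.5.** *There is a rational $\gamma\in(0,1)$, depending only on $\mathcal M$ and $P$, for which the following is likely. The fraction $f$ of rounds of the run with a detour satisfies $f\le1-\gamma$ if $\mathcal M$ halts on input $m$, and $f\ge1-\gamma/4$ otherwise.*

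*Proof.* Lap 0 consists of phases $0,2,3,\dots,P$, and each later lap consists of phases $1,\dots,P$. At the start of lap $j\ge1$, let $z_j$ be the first four differences of bank 1, let $\mu_j$ be its largest content, and let $t_j$ be the number of rounds since $\sigma$.

Ignoring errors, lanes 1–8 of bank 3 receive in lap 0 a fixed multiple of $(x_0^+z^0,(-x_0)^+z^0)$, and $B_3$ adds the two halves. Thus $z_1=gU_0F(z^0)$ up to errors, where $U_0$ is a fixed positive multiple of $|x_0|$. Put $U_j=g^jU_0$. We claim that $z_j$ codes the configuration of $\mathcal M$ after $j$ steps, that its first entry is $(1+o(1))U_j$, and that
$$\mu_j\le c_PU_j,\qquad t_j\le c_PU_j/a.\tag{10}$$

We give the induction step. Lap 0 is treated in the same way, starting from a seed whose largest content is $|x_0|+O(\ell)$. With $E=\sqrt{t_{j+1}\ell}+\ell$, Lemma 5.4 yields
$$\begin{aligned}z_{j+1}&=gF(z_j)+O(E),\\ \mu_{j+1}&\le1.2^P\mu_j+c_PU_j+O(E),\\ t_{j+1}&\le t_j+c_P(\mu_j+U_j)/a+O(E).\end{aligned}$$
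The last inequality forces $t_{j+1}=O(U_j)$. Since $U_j=\Omega(N^{0.39})$, we get $E=O(U_j^{0.6})$. By (1), the bounds (10) persist with constants independent of $j$.

Each entry of $F(z_j)$ is at least $2^{-m-j-2}U_j$. So lap $j$ causes relative errors $O(2^jU_j^{-0.4})$. By (1), their sum over all laps is $O(U_0^{-0.4})=o(1)$. Lemma 4.1 now gives the claim. In particular, the run has $O(\ell)$ laps, because contents are $O(N)$.

*Suppose that $\mathcal M$ halts.* Let $j$ be the last lap completed in the run. By (5), Lemma 5.3, and the bounds on durations,
$$n^*/3\le n^*-\sigma\le c_PU_j/a .$$
Since $U_0=O(N^{0.51})$, the index $j$ tends to infinity with $N$. So for large $N$, the vector $z_j$ codes a configuration with state $r$.

Lane 9 of bank 2 therefore starts phase 2 of this lap with a difference of at least $U_j/c_P$. By Step 4 above, this is still so when lane 9 of bank 3 is released. A regular round removes at most $50a$ requests from a cell. So $(2,9,+)$ holds more than $50a$ requests for the next $U_j/(c_Pa)$ rounds. By Step 3, outside a set of density $5/P$ these rounds are typical and start with $(2,9,-)$ empty. Their signal is on. By (C) for the coin, at least $n^*/c_P$ rounds have no detour. This defines $\gamma$.

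*Suppose that $\mathcal M$ does not halt.* In a regular round with the signal on, $(2,9,-)$ is missed and $(2,9,+)$ starts nonempty. We count such rounds after the warm-up.

- Before $\sigma$ there are none, because the seed is the source.
- In a phase 0 or 1 there are $O(\ell)$, by Step 3.
- While bank 2 is idle they have density $2/a^2$, by Lemma 5.2.
- In a phase 2, lane 9 starts with a negative difference. There are no such rounds before the release. At the release $(2,9,+)$ holds $O(E)$ requests, by Step 4. Lemma 5.2 bounds the later ones by $c_P\tau/a+O(E)$.

Adding the warm-up and the irregular rounds, we obtain $1-f\le c_P/a+c_J/L+o(1)\le\gamma/4$. □

### 5.4. Proof of the Main Results

**Lemma 5.6.** *There is an $\varepsilon>0$ for which the following is likely: $S=O(N)$, and $N'\le(1-\varepsilon)N$ if $\mathcal M$ halts on input $m$, while $N'\ge(1+\varepsilon)N$ otherwise. Moreover, $\mathbb E[S^3]=O(N^3+1)$.*

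*Proof.* We first bound the time needed to empty the lower floors, with no assumption on the links. Start at a loading at a lower floor. Let there be $Q_s$ shuttle requests and $Q$ other requests of lower floors.

A shuttle request takes $2L+D+2$ slots until the elevator is back at floor 0. Any other request is delivered in at most $D+6$ slots. By (N), the empty move that follows takes at most $D+4$ slots, with two exceptions: a detour floor has just been emptied, or floors $0,\dots,D$ are all empty. An exceptional move takes at most $2H$ slots. In the second case it ends at a newly arrived request or at a detour floor, which is then emptied. Each detour floor is emptied at most once more than its number of arrivals.

So the time is at most $c_aQ+(2L+c_a)Q_s+c_J$, plus $2L+c_J$ for each new shuttle request and $c_J$ for each other new request at a lower floor. The new charges are bounded and have mean at most $4/5+c_J/L\le5/6$ per slot. Hence the lower floors are empty within seven times the initial charge, plus a term with an exponential tail.

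Once they are empty, the elevator loads at $V$ within bounded time with probability bounded below. If it fails, the same argument applies again with boundedly many requests. The rest of the epoch thus has an exponential tail independent of $N$.

At time $W$ we have $Q+Q_s\le W+O(1)$, and $\mathbb E[W^3]=O(N^3+1)$. This gives the moment bound.

At the end of the run we have $Q_s\le1$ and, likely, $Q\le c_aJ^2n^*$. So the rest of the epoch likely takes at most $c_aJ^2n^*$ slots. Lemma 5.1(iii) and the count of shuttle requests give
$$S=W+(2L+2Hf)\,n^*\pm c_aJ^2n^*,\qquad 2Ln^*=\tfrac45S\pm c_aJ^2n^*.$$
Therefore
$$W=\tfrac15S-2Hfn^*\pm c_aJ^2n^*,\qquad 4pS=\tfrac15S-2H\big(1-\tfrac\gamma2\big)n^*\pm c_aJ^2n^*.$$
Moreover $N'=p(S-W)+o(N)$. With (2) we obtain
$$4(N'-N)=4pS-W+o(N)=2Hn^*\big(f-1+\tfrac\gamma2\big)\pm c_aJ^2n^*.$$
By Lemma 5.5, the bracket is at most $-\gamma/2$ if $\mathcal M$ halts and at least $\gamma/4$ otherwise. Since $H=2^{J+1}$, the first term dominates. Finally, $n^*=\Theta(N)$. □

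*Proof of Theorem 2.2.* Let $o$ be the state with no requests and the elevator at $V+1$. It is reachable from every state: let nothing arrive until the system is empty, and then let one request arrive at $V$. By the estimates in the proof of Lemma 5.6, from any state the time until an epoch starts has an exponential tail.

Suppose that $\mathcal M$ halts. As $N'\le N+S$, the variables $(N'/N)^2$ are uniformly integrable. Hence Lemma 5.6 gives an $N_0$ with
$$\mathbb E[N'^2]\le(1-\varepsilon)N^2\qquad\text{for }N>N_0 .$$
Let the cost of a slot be one plus the number of waiting requests. An epoch has expected cost $O(N^2+1)$. Summing the displayed inequality over epochs shows that, from any state, the expected cost until an epoch starts with $N\le N_0$ is finite. There are only finitely many such starting states, and $o$ is reachable from each. So $o$ is reached almost surely, and a return to $o$ has finite expected cost. Thus NN is stable.

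Suppose that $\mathcal M$ does not halt. The failure probabilities $O(N^{-1/10})$ are summable along geometric growth. So from an epoch with large $N$, with positive probability every later epoch has length $O(N)$ and multiplies $N$ by at least $1+\varepsilon$. Such an epoch is reachable from $o$: keep the elevator busy at a detour floor while requests accumulate at $V$.

If $o$ were recurrent, epochs with $N=1$ would occur infinitely often almost surely, a contradiction. So $o$ is transient. Since $o$ is reachable from every state, all states are transient. Only finitely many states have a given number of waiting requests, so NN is unstable. □

*Proof of Corollary 2.3.* Apply Theorem 2.2 to a machine with an undecidable set of halting inputs. This gives the first claim. For the second, summation by parts gives
$$(1-\alpha)\,v^\alpha_{i_0}(\mathsf{NN})=(1-\alpha)^2\sum_{t\ge0}\alpha^t\,\mathbb E[w_{\max}(t+1)-w_{\max}(0)].$$

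If $\mathcal M$ halts, the return times to $o$ have finite mean, so $w_{\max}(t)/t\to0$ almost surely. By bounded convergence, the expression tends to zero.

Otherwise, consider the event of geometric growth from the previous proof, which has positive probability from $i_0$. On it, an epoch that starts with $N$ requests at $V$ ends by time $O(N)$. The oldest of these requests has waited at least $N-1$ slots when the epoch starts. So $\liminf_t w_{\max}(t)/t>0$ on this event. By Fatou's lemma, the expression stays bounded away from zero. □

### 5.5. Limitations

Our building is very tall, and its load is close to one. We do not know the smallest number of floors for which Problem 2.1 is undecidable, nor whether it remains undecidable at every fixed positive bound on the load. Unbounded waiting queues are essential. With the finite queues that [HRT] use for the average waiting time, the queue lengths form a finite chain, and the long-run cost is computable.

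## 6. CONCLUSION

For each discount factor below one, a finite neighborhood of the initial state determines the cost of NN to any precision. We have shown that no algorithm decides even the coarsest long-run property of the same policy. The restriction to short-term effects observed in [HRT] therefore cannot be removed in general, by that method or any other. A method that always settles the long-run behavior of NN must restrict the building or the traffic. Finding natural classes of traffic for which stability is decidable is a problem for future research.
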